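\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\x{{\mathbf x}}
\def\z{{\mathbf z}}
\def\va{{\mathbf a}}
\def\ve{{\mathbf e}}
\def\vu{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\bq{\bar{\mathbf q}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\X{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wG}{\widehat G}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sparse Tensor Recovery from Gaussian t-Products:\\ $O(s\log N)$ Measurements Suffice at Bounded Order but Not at Very High Order}
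\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized Kaczmarz algorithms solve a t-product system $\A*_L\X=\B$ by converging to the minimizer of a penalty. We study when this minimizer is the true sparse tensor, for the Fourier transform $L$ and a Gaussian tensor $\A$. Suppose that each lateral slice of $\X$ has at most $s$ nonzero entries out of $N$, and that a bound on the entries is known. For tensors of bounded order, $O(s\log N)$ measurements per lateral slice suffice, with high probability, for the log-sum regularized Kaczmarz algorithm to recover all such $\X$. The tensor $\A$ may have a single horizontal slice. The result therefore covers Gaussian convolution followed by uniform decimation, at a rate where the restricted isometry property can fail. For stable recovery we prove necessary and sufficient conditions for every tensor shape, once $s$ exceeds an absolute constant. They agree up to a constant factor when the order or the tube mode sizes are bounded, and up to a triple logarithm in general. When all tube modes have size two, no constant multiple of $s\log N$ is sufficient in general.
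\end{abstract}

\section{Introduction}\label{sec:1}

Kaczmarz algorithms \cite{kaczmarz} process a linear system one equation, or one block of equations, at a time. Ma and Molitor \cite{ma} carried them over to the t-product of Kilmer and Martin \cite{kilmer}, and Chen and Qin \cite{chen} added a regularizer in order to recover sparse and low-rank third-order tensors. Henneberger and Qin \cite{hq} treat tensors of arbitrary order with a log-sum regularizer. They prove that their sparse recovery algorithm, LSPK-S, converges to the minimizer of the regularized model.

Convergence gives recovery only when that minimizer is the tensor that produced the data. A dense Gaussian matrix recovers all $s$-sparse vectors in $\R^N$ stably from $O(s\log(eN/s))$ measurements, and no matrix does better \cite{fr}. A t-product is a bank of convolutions and contains much less randomness. This leaves two questions about the model of \cite{hq}: does the t-product cost additional measurements, and does the order of the tensor matter?

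The closest results concern random convolutions. A third-order t-product with one horizontal slice is a convolution followed by uniform decimation, a circular version of the random filters in \cite{tropp}. For any fixed set of rows of a Gaussian circulant matrix, Krahmer, Mendelson and Rauhut \cite{kmr} prove the restricted isometry property (RIP) with $O(s\log^2s\log^2N)$ rows. The same logarithms, multiplied by a coherence, appear for block diagonal matrices \cite{eyrw}. Mendelson, Rauhut and Ward \cite{mrw} obtain recovery at the dense Gaussian rate when the rows are chosen at random and $s\lesssim\sqrt{N/\log N}$. For randomly sampled Fourier and Hadamard matrices, Burstein, Iosevich and Krause \cite{bik} recently improved the bound of Haviv and Regev \cite{hr} to $O(s\log(2s)\log(2eN/s))$ by entropic descent. In the Hadamard case subgroups force the product of two logarithms \cite{bllmr}.

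We answer both questions for the Fourier t-product with independent Gaussian entries. Our contributions are the following.
\begin{enumerate}
\item For tensors of bounded order, $O(s\log N)$ measurements per lateral slice suffice for LSPK-S to recover every tensor with $s$-sparse lateral slices and a known bound on its entries. This holds for every sparsity and every number of horizontal slices. For $s\le N^{0.99}$ it is the optimal rate for stable recovery. The RIP can fail at this rate.
\item For every shape we give a sufficient and, for $s$ above an absolute constant, a necessary number of measurements for stable recovery. The order enters through the largest number of tube mode sizes that share a prime factor. The bounds match up to constants for bounded order and for bounded tube mode sizes. For some intermediate shapes a triple logarithmic gap remains.
\item When all tube modes have size two, we give dimensions for which $Bs\log N$ measurements fail to give exact recovery, for every constant $B$ and all log-sum parameters.
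\end{enumerate}

A t-product acts independently at different frequencies. The main difficulty is thus to count the sets of frequencies that can carry the energy of a sparse signal. Entropic descent alone overcounts them, and loses an iterated logarithm in the number of measurements. We remove the loss by first placing a constant fraction of the energy in small sets with short descriptions. Large Fourier coefficients are located by linear algebra in characteristic zero, which is where the shape of the tensor enters. Small coefficients are located by a product of three random samples.

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:main} states and proves the recovery guarantees. Section~\ref{sec:ext} treats decimated convolutions and tensors of very high order, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

Vectors are written as $\x$, matrices as $A$ and tensors as $\X$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $m\ge3$, and let the tube mode sizes satisfy $n_3,\dots,n_m\ge2$. Put
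\[
G=\ZZ_{n_3}\times\cdots\times\ZZ_{n_m},\qquad J=|G|,\qquad H=\log(2J),\qquad M=n_1J,\qquad N=n_2J.
\]
Let $r$ be the largest number of the sizes $n_3,\dots,n_m$ that are divisible by one prime. Then $G$ and its dual group $\wG$ are products of $r$ cyclic groups, they contain $\FF_p^r$ for some prime $p$, and $r\le m-2\le\log_2J$. We write $\wG$ additively and denote its characters by $\chi_\omega$.

\begin{definition}\cite{kilmer,hq}
Let $L$ be the Fourier transform along modes $3,\dots,m$. The \textbf{t-product} of $\A\in\R^{n_1\times n_2\times n_3\times\cdots\times n_m}$ and $\X\in\R^{n_2\times l\times n_3\times\cdots\times n_m}$ is
\[
(\A*_L\X)(i,j,t)=\sum_{k\in[n_2]}\sum_{t'\in G}\A(i,k,t-t')\X(k,j,t'),\qquad t\in G.
\]
It acts on each lateral slice $\x=(\x_k)_{k\in[n_2]}\in\R^N$, with tubes $\x_k\in\R^G$, by the same $M\times N$ matrix $A$. We call $\A$ \textbf{Gaussian} if its entries are independent $\mathcal N(0,1/M)$ variables.
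\end{definition}

Write $\x_L(\omega)=\big(\sum_t\x_k(t)\overline{\chi_\omega(t)}\big)_{k}\in\mathbb C^{n_2}$ and $g_{ik}(\omega)=\sqrt{n_1}\sum_t\A(i,k,t)\overline{\chi_\omega(t)}$. Parseval's identity gives $\sum_\omega\|\x_L(\omega)\|_2^2=J\|\x\|_2^2$ and
\begin{equation}\label{eq:y}
\|A\x\|_2^2=\frac1M\sum_{i,\omega}|y_{i\omega}(\x)|^2,\qquad y_{i\omega}(\x)=\sum_kg_{ik}(\omega)\x_L(\omega)_k .
\end{equation}
For Gaussian $\A$, the variable $g_{ik}(\omega)$ is standard real Gaussian if $2\omega=0$ and standard complex Gaussian otherwise. These variables are independent apart from the relation $g_{ik}(-\omega)=\overline{g_{ik}(\omega)}$.

\begin{definition}
The tensor $\A$ has the \textbf{lower isometry property} of order $s$ with constant $c_0$ if $\|A\x\|_2\ge c_0\|\x\|_2$ whenever $\|\x\|_1\le\sqrt s\|\x\|_2$.
\end{definition}

For functions on $G$, inner products and $L^q$ norms use the uniform probability measure. We put $\hat f(\omega)=\langle f,\chi_\omega\rangle$ and $f_B=\sum_{\omega\in B}\hat f(\omega)\chi_\omega$. A real function $f$ is \textbf{$D$-concentrated} if $\|f\|_{L^1}\le1$ and $\|f\|_{L^2}^2=D$. In that case $|\hat f|\le1$, and H\"older's inequality gives
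\begin{equation}\label{eq:holder}
|\langle f,g\rangle|\le D^{1/q}\|g\|_{L^q},\qquad q\ge2 .
\end{equation}

The first lemma is the Rudin--Chang inequality \cite{chang} for sets without short relations, as in \cite{shkredov}. A set $\Lambda\subset\wG$ is \textbf{$k$-dissociated} if no signed sum of between $1$ and $k$ distinct elements of $\Lambda$ is zero.

\begin{lemma}\label{lem:chang}
Let $f$ be $D$-concentrated, $D\ge1$ and $\ell=\lceil\log(2D)\rceil$. If $\Lambda$ is $2\ell$-dissociated, then $\sum_{\omega\in\Lambda}|\hat f(\omega)|^2\le C\ell$.
\end{lemma}
\begin{proof}
We may assume $\hat f\ne0$ on $\Lambda$. Draw $t\in G$ uniformly. Given $t$, draw independent signs $\sigma_\omega$ with means $\re(\hat f(\omega)\chi_\omega(t))/|\hat f(\omega)|$. Any nonempty product of at most $2\ell$ distinct signs has unconditional mean zero. Jensen's and Khintchine's inequalities, applied to $\sum_\Lambda\sigma_\omega|\hat f(\omega)|$, give $\|\re f_\Lambda\|_{L^{2\ell}}\le\sqrt{2\ell}\|f_\Lambda\|_{L^2}$. Now apply \eqref{eq:holder} to $\|f_\Lambda\|_{L^2}^2=\langle f,\re f_\Lambda\rangle$.
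\end{proof}

The second lemma is a form of the radial isotropy theorem of Barthe and Forster \cite{barthe,forster}.

\begin{lemma}\label{lem:forster}
Let $(\vv_a)$ be a finite family in a finite-dimensional real vector space, with weights $p_a>0$. There are a subspace $V$, spanned by some of the $\vv_a$, and a linear map $Q$ into a Euclidean space with kernel $V$, such that
\[
\dim V\le\sum_ap_a,\qquad \sum_{a:\,\vv_a\notin V}p_a\vu_a\vu_a^T\preceq I,\qquad\text{where }\vu_a=\frac{Q\vv_a}{\|Q\vv_a\|_2}.
\]
\end{lemma}
\begin{proof}
Let $p(W)$ be the total weight of the vectors in a subspace $W$. Among the maximizers of $p(W)-\dim W$, let $V$ have the largest dimension. It is spanned by the vectors it contains, and $\dim V\le p(V)$. Discard those vectors and identify the quotient by $V$ with $\R^n$. There is nothing to prove if $n=0$. Otherwise $p(W)<\dim W$ for every nonzero subspace $W\subset\R^n$. For $X\succ0$ put
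\[
\Gamma(X)=\sum_ap_a\log(\vv_a^TX\vv_a)-\log\det X+\tr X .
\]
Take a minimizing sequence, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, whose eigenbases converge. Let $W_k$ be the span of the first $k$ limiting eigenvectors, and let $d_k=k-p(W_k)>0$. If $\vv_a\in W_k\setminus W_{k-1}$, then $\vv_a^TX\vv_a/\lambda_k$ is eventually bounded away from zero. Summation by parts gives
\[
\Gamma(X)\ge\sum_{k<n}d_k\log\frac{\lambda_{k+1}}{\lambda_k}-d_n\log\lambda_n+\lambda_n-O(1).
\]
The eigenvalues therefore stay in a compact subset of $(0,\infty)$, and a minimizer $X$ exists. With $Q=X^{1/2}$, the equation $\nabla\Gamma(X)=0$ reads $\sum_ap_a\vu_a\vu_a^T=I-X$.
\end{proof}

A \textbf{Poisson sum} with jumps $\beta_k\in\mathbb C$ is a finite sum $Y=\sum_kP_k\beta_k$ with independent Poisson variables $P_k$.

\begin{lemma}\label{lem:poisson}
Let $Y$ be a Poisson sum with $|\beta_k|\le b$ and variance $\sigma^2$.
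\begin{enumerate}
\item[(i)] $|Y-\E Y|\le C(\sigma\sqrt H+bH)$ with probability at least $1-J^{-3}$.
\item[(ii)] If $|\E Y|\ge\delta b$ and $0<\delta\le1$, then $\PP(|Y|\ge|\E Y|/2)\ge\delta^2/50$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Bernstein's inequality. For (ii), we have $\E|Y-\E Y|^4\le3\sigma^4+b^2\sigma^2$, so $\E|Y|^4\le24\delta^{-2}(\E|Y|^2)^2$. Apply the Paley--Zygmund inequality to $|Y|^2$.
\end{proof}

Finally, we need two facts about probability measures $q$ on the signed basis vectors $\{\pm\ve_k\}$ of $\R^n$. Write $\bq$ for the mean of $q$ and $q_0$ for the uniform measure. For $\|\x\|_1\le1$, let $p_\x$ give $\pm\ve_k$ the mass $(\pm x_k)_++(1-\|\x\|_1)/(2n)$. Its mean is $\x$, and Jensen's inequality bounds its relative entropy:
\begin{equation}\label{eq:kl0}
\KL(p_\x\|q_0)\le\log(1+2n\|\x\|_2^2).
\end{equation}
If $\phi$ is a linear functional and $q^\phi$ is proportional to $qe^\phi$, then
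\begin{equation}\label{eq:tilt}
\KL(p_\x\|q)-\KL(p_\x\|q^\phi)=\phi(\x-\bq)-\log\E_{\va\sim q}e^{\phi(\va-\bq)} .
\end{equation}

\section{Recovery Guarantees}\label{sec:main}

We first state the guarantees and apply them to the log-sum model. We then bound the complexity of the spectra of sparse signals, and use this bound to analyze Gaussian measurements.

\subsection{Sparse tensor recovery}

For an integer $1\le s\le N$ put
\[
D_+=\max\{1,J/s\},\qquad\Delta=\min\{D_+,H^2\},\qquad\kappa=H+\min\{H,\ r\log\log(16\Delta)\}\log\Delta .
\]

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,c_0>0$ such that the following holds. If $\A$ is Gaussian and
\begin{equation}\label{eq:upper}
M\ge C_0\big(s\log(eN/s)+\min\{s,J\}\,\kappa\big),
\end{equation}
then, with probability at least $1-Ce^{-cn_1D_+}\ge1-1/N$, it has the lower isometry property of order $s$ with constant $c_0$.
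\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $s_0$, and for each $0<\delta\le1/2$ there is $c_\delta>0$, such that the following holds. Let $\A$ be Gaussian, $s_0\le s\le N$, and
\begin{equation}\label{eq:lower}
M\le c_\delta\big(s\log(eN/s)+\min\{s,J\}(H+r\log\Delta)\big).
\end{equation}
Then some $\x\neq0$ satisfies $\|\x\|_1\le\sqrt s\|\x\|_2$ and $\|A\x\|_2\le\delta\|\x\|_2$, with a probability that is at least $1/2$ and tends to one as $J\to\infty$.
\end{theorem}

Comparing the two conditions gives the following.

\begin{corollary}
For $s\ge s_0$, the threshold in $M$ for the lower isometry property of a Gaussian tensor has order
\[
\begin{array}{ll}
s\log(eN/s)+\min\{s,J\}\log J&\text{if }r=O(H/\log^2(eH)),\\[2pt]
s\log(eN/s)+\min\{s,J\}\log J\,\log(e\Delta)&\text{if }H=O(r).
\end{array}
\]
The first case includes bounded order, and the second includes bounded tube mode sizes. For arbitrary shapes, \eqref{eq:upper} and \eqref{eq:lower} differ by a factor $O_\delta(\log\log(16H^2))$.
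\end{corollary}

The objective of the sparse model in \cite{hq} is
\[
\Psi(\x)=\sum_k\varphi(x_k),\qquad\varphi(x)=\lambda\log\Big(1+\frac{|x|}\varepsilon\Big)+\frac{x^2}2 ,
\]
summed over the lateral slices. We take $4\lambda\le\varepsilon^2$, which implies the parameter conditions of \cite{hq}. It is shown in \cite[Section 3.4]{hq} that cyclic LSPK-S, with a positive stepsize below $2(1-\lambda/\varepsilon^2)/J$, converges to the minimizer of this objective subject to $\A*_L\X=\B$. The next argument follows the treatment of augmented $\ell_1$ minimization by Lai and Yin \cite{laiyin}.

\begin{theorem}\label{thm:lsp}
Let $4\lambda\le\varepsilon^2$, and let $\A$ have the lower isometry property of order $16s$ with constant $c_0$. For Gaussian $\A$, this holds with probability at least $1-1/N$ if $M\ge C_ms\log N$, where $C_m$ depends only on the order $m$.
\begin{enumerate}
\item[(i)] Suppose $\|\x\|_\infty\le\lambda/\varepsilon$ and $\|A\x-\mathbf b\|_2\le\eta$. Let $\hat\x$ minimize $\Psi(\z)$ subject to $\|A\z-\mathbf b\|_2\le\eta$. Then, for every $S$ with $|S|\le s$,
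\[
\|\hat\x-\x\|_2\le\frac{3\|\x_{S^c}\|_1}{\sqrt s}+\frac{2\eta}{c_0}.
\]
\item[(ii)] Suppose that each lateral slice of $\X$ has at most $s$ nonzero entries, all of magnitude at most $\lambda/\varepsilon$. Then cyclic LSPK-S with data $\B=\A*_L\X$ and a stepsize as above converges to $\X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\kappa\le H+Cm\log^2(eH)=O_m(\log N)$, the claim about Gaussian tensors follows from Theorem~\ref{thm:upper} at order $\min\{16s,N\}$.

Put $\beta=\lambda/\varepsilon$ and $\vv=\hat\x-\x$. The function $\varphi$ is convex, $\varphi(x)\ge\beta|x|$, and its subgradients on $[-\beta,\beta]$ have magnitude at most $2\beta$. Hence
\[
0\ge\Psi(\hat\x)-\Psi(\x)\ge\beta\big(\|\vv_{S^c}\|_1-2\|\vv_S\|_1-3\|\x_{S^c}\|_1\big),
\]
so $\|\vv\|_1\le3\sqrt s\|\vv\|_2+3\|\x_{S^c}\|_1$. Either $\|\vv\|_2\le3\|\x_{S^c}\|_1/\sqrt s$, or $\|\vv\|_1\le4\sqrt s\|\vv\|_2$ and then $c_0\|\vv\|_2\le\|A\vv\|_2\le2\eta$. This proves (i). For (ii), take $\eta=0$ in each lateral slice and use the quoted convergence result.
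\end{proof}

\begin{remark}
If the entries are bounded by $b$, one may take $\varepsilon=4b$ and $\lambda=4b^2$. Conversely, any method with an error bound of the form (i) needs the lower isometry property of order comparable to $s$. To see this, scale $\x$ down, take $\mathbf b=0$ and $\eta=\|A\x\|_2$, and apply the bound to both $\x$ and $0$. Thus Theorem~\ref{thm:lower} limits stable recovery by every algorithm.
\end{remark}

\subsection{Complexity analysis of spectra}

We count sets of frequencies by describing them in stages, one for each magnitude of the Fourier coefficients.

\begin{definition}
A \textbf{decoder} is a deterministic rule that reads a binary input in stages $j=0,\dots,j_*$ and outputs a subset of $\wG$ after each stage. It reads at least one bit per stage, and decides when a stage ends from the bits already read. Let $b_j$ be the number of bits read by the end of stage $j$, with $b_{-1}=0$. The \textbf{cost} of an input is $\sum_j4^{-j}(b_j-b_{j-1})$.
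\end{definition}

Decoders are only counting devices, and their running time plays no role. We have $\sum_j4^{-j}b_j\le\frac43\,\mathrm{cost}$. Since $b_j\ge j+1$, Kraft's inequality gives
\begin{equation}\label{eq:kraft}
\sum_j\ \sum_{\text{inputs up to stage }j}e^{-2b_j}\le1 .
\end{equation}

In this subsection $0<D\le J$, the function $f$ is $D$-concentrated, and decoders depend on $G$ and $D$ but not on $f$. Let $j_*$ be the least integer with $4^{j_*}\ge6J/D$. Define the mass $\mu(B)=\sum_{\omega\in B}|\hat f(\omega)|^2$ and
\[
U_j=\{\omega:|\hat f(\omega)|\ge2^{-j}\},\qquad S_j=U_j\setminus U_{j-1},\qquad W_j=\sum_{\omega\in U_j}|\hat f(\omega)| .
\]
Then $U_{-1}=\emptyset$, and
\begin{equation}\label{eq:levels}
\mu(\wG\setminus U_{j_*})\le D/6,\qquad\sum_j2^{-j}W_j\le2D .
\end{equation}
For the next two lemmas assume that $1\le D\le H^2$ and that $J$ exceeds a large absolute constant. Put $j_1=\lceil18\log_2H\rceil$, so that $j_1<j_*\le CH$.

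The first lemma locates the large coefficients. It uses radial isotropy to bound the number of short linear dependencies, an idea taken from Dvir, Saraf and Wigderson \cite{dsw}. Counting sets through the rank of their additive relations follows Green \cite{green}, who found a related contrast between cyclic groups and $\FF_2^n$.

\begin{lemma}\label{lem:top}
Let $\ell=\lceil\log(2D)\rceil$. There is a decoder such that, for each $f$, some input of cost at most $C(H+r\ell\log(8\ell))$ produces sets $F_j$, $j\le j_1$, with
\[
|F_j|\le\exp(C\log^2H),\qquad\sum_{j\le j_1}\mu(S_j\setminus F_j)\le D/6 .
\]
\end{lemma}
\begin{proof}
Go through $U_{j_1}$ in order of decreasing $|\hat f|$ and greedily select a maximal $2\ell$-dissociated set $\Lambda$. Put $\Lambda_j=\Lambda\cap U_j$. By Lemma~\ref{lem:chang},
\begin{equation}\label{eq:Lambda}
\sum_{j\le j_1}4^{-j}|\Lambda_j|\le C\ell,\qquad\text{and hence}\qquad\log(2|\Lambda_j|+1)\le C\log H .
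\end{equation}
Fix $j\le j_1$, and let $\pi:\ZZ^{\Lambda_j}\to\wG$ send each basis vector to the corresponding frequency. By the greedy choice, each $a\in U_j$ equals $\pi(\vv_a)$ for an integer vector with $\|\vv_a\|_1\le2\ell$. Call $\vv_{a_1}+\vv_{a_2}-\vv_{a_3}-\vv_{a_4}$ a relation if $a_1+a_2=a_3+a_4$ in $U_j$.

Apply Lemma~\ref{lem:forster} to the vectors $\vv_a$ modulo the real span of the relations, with weights $p_a=C_12^j|\hat f(a)|/D$ and $C_1=108\cdot6^4$. We obtain a subspace $V_j\subset\R^{\Lambda_j}$, spanned by the relations and at most $C_12^jW_j/D$ of the vectors $\vv_a$, together with unit vectors $\vu_a$ for $\vv_a\notin V_j$. Define
\[
F_j=\{\pi(\vv):\vv\in V_j\cap\ZZ^{\Lambda_j},\ \|\vv\|_1\le2\ell\}.
\]
Its size is at most $(2|\Lambda_j|+1)^{2\ell}\le\exp(C\log^2H)$.

\emph{Missed mass.} Write $a\sim_jb$ if $\vu_a$ and $\vu_b$ are defined and $|\langle\vu_a,\vu_b\rangle|\ge1/3$. This allows $a=b$. Lemma~\ref{lem:forster} gives $\sum_{b\sim_ja}p_b\le9$, that is,
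\[
\sum_{b\sim_ja}|\hat f(b)|\le9D2^{-j}/C_1 .
\]
Let $B=\bigcup_{j\le j_1}(S_j\setminus F_j)$, and expand $\|f_B\|_{L^4}^4$ as a sum over quadruples $a_1+a_2=a_3+a_4$ in $B$. Given a quadruple, let $j$ be the largest level of its members. The four vectors $Q\vv_{a_i}$ at stage $j$ have a signed sum equal to zero. They are not all zero, since one member lies in $S_j\setminus F_j$. Taking the inner product with the longest of them shows that the entries in some two positions are related by $\sim_j$. Once these two entries are fixed, the other two contribute at most $D$, by Cauchy--Schwarz. There are six pairs of positions, so \eqref{eq:levels} gives
\[
\|f_B\|_{L^4}^4\le6\sum_jW_j\cdot\frac{9D2^{-j}}{C_1}\cdot D\le\frac{D^3}{6^4}.
\]
By \eqref{eq:holder}, $\mu(B)=\langle f,f_B\rangle\le D/6$.

\emph{Description.} At stage $j$ the input gives $|\Lambda_j|$ and a basis of $V_j$ consisting of relations and at most $C_12^jW_j/D$ vectors $\vv_a$. Each basis vector has $\ell_1$ norm at most $8\ell$ and takes $O(\ell\log H)$ bits. The map $\pi$ vanishes on relations, and its value on each other basis vector takes $O(H)$ bits. This determines $\pi$ on the lattice $\mathcal L$ generated by the basis.

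The group $(V_j\cap\ZZ^{\Lambda_j})/\mathcal L$ has order at most $(8\ell)^{|\Lambda_j|}$, by Hadamard's inequality and because an integer lattice has covolume at least one. It has at most $(8\ell)^{r|\Lambda_j|}$ homomorphisms into $\wG$. Two extensions of $\pi|_{\mathcal L}$ to $V_j\cap\ZZ^{\Lambda_j}$ differ by such a homomorphism, and the input names the correct extension. This determines $F_j$. The stage uses at most
\[
C\big(1+|\Lambda_j|\ell\log H+2^jW_jH/D+r|\Lambda_j|\log(8\ell)\big)
\]
bits. The cost bound follows from \eqref{eq:levels}, \eqref{eq:Lambda} and $\ell^2\log H\le CH$.
\end{proof}

For small coefficients, writing down the relations would be too expensive. The second lemma uses sampling instead, and its cost does not depend on $r$.

\begin{lemma}\label{lem:deep}
There is a decoder such that, for each $f$, some input of cost at most $CH$ produces sets $F_j$, $j_1<j\le j_*$, with
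\[
|F_j|\le H^C4^j,\qquad\sum_{j_1<j\le j_*}\mu(S_j\cap F_j)\ge c\big(\mu(U_{j_*}\setminus U_{j_1})-D/6\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one test function for each level.} Put $R=H^7$. For $z\in\mathbb C$, let $\Phi(z)=|z|^4/4$ if $|z|\le R$, and $\Phi(z)=R^2|z|^2/2-R^4/4$ otherwise. Its gradient is $\Phi'(z)=\min\{|z|,R\}^2z$, and $4\Phi(z)\ge\min\{|z|,R\}^2|z|^2$. Let $c_1>0$ be a small constant. Starting from $v_{j_1}=0$, define
\[
v_j=v_{j-1}+\sum_{\omega\in S_j}\beta_\omega\hat f(\omega)\chi_\omega,
\]
where $(\beta_\omega)\in[0,1]^{S_j}$ minimizes $\|\Phi(v_j)\|_{L^1}-c_1D^2\sum_{S_j}\beta_\omega|\hat f(\omega)|^2$. Comparing with $\beta=0$ and summing over the levels gives $\|\Phi(v_j)\|_{L^1}\le c_1D^3$. Therefore
\begin{equation}\label{eq:vj}
\|v_j1_{|v_j|\le R}\|_{L^4}^4\le4c_1D^3,\qquad\|v_j1_{|v_j|>R}\|_{L^2}^2\le4c_1D^3/R^2 .
\end{equation}
By \eqref{eq:holder} and $D\le R$, for small $c_1$,
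\[
\sum_\omega\beta_\omega|\hat f(\omega)|^2=\langle f,v_{j_*}\rangle\le(4c_1)^{1/4}D+2\sqrt{c_1}\,D^2/R\le D/6 .
\]
So the sets $X_j=\{\omega\in S_j:\beta_\omega<1\}$ have total mass at least $\mu(U_{j_*}\setminus U_{j_1})-D/6$. The first-order condition for the minimizer gives
\begin{equation}\label{eq:kkt}
|\widehat{\Phi'(v_j)}(\xi)|\ge c_1D^2|\hat f(\xi)|\ge c_1D^22^{-j}=:\theta_j,\qquad\xi\in X_j .
\end{equation}

\emph{Step 2: sampling.} Fix $j$, and write $v=v_j$, $\theta=\theta_j$ and $\gamma=D2^{-j}\le H^{-16}$. Note that $\|v\|_{L^2}^2\le D$ and $\theta=c_1D\gamma$. Decompose $\hat v(\omega)=\sum_\zeta\zeta v_{\omega\zeta}$ over $\zeta\in\{\pm1,\pm\mathrm i\}$, with $v_{\omega\zeta}\ge0$ and $\sum_\zeta v_{\omega\zeta}\le2|\hat v(\omega)|$. Let
\[
h=\gamma\sum_{\omega,\zeta}P_{\omega\zeta}\,\zeta\chi_\omega,
\]
where the $P_{\omega\zeta}$ are independent Poisson variables with means $v_{\omega\zeta}/\gamma$. Then $\E h=v$. The expected number of terms, with multiplicity, is at most $2W_j/\gamma$, and each term takes $O(H)$ bits.

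Each value $h(t)$ has jumps of size $\gamma$ and variance at most $2\gamma W_j\le2D^2$. If $g$ is fixed and $|g|\le4R$, then each Fourier coefficient of $gh$ has jumps at most $4R\gamma$ and variance at most $2\gamma\|g\|_{L^2}^2\le32\gamma R^2$. Since $R\sqrt{\gamma H}\le H^{-1/2}$, Lemma~\ref{lem:poisson}(i) shows that each of the bounds
\begin{equation}\label{eq:sample}
\|h-v\|_{L^\infty}\le R,\qquad\max_\omega|\widehat{gh}(\omega)-\widehat{gv}(\omega)|\le1
\end{equation}
holds with probability at least $1-J^{-2}$. The same is true for $\bar h$ and $\bar v$.

\emph{Step 3: removing large values.} Fix a realization $h_0$ with at most $4W_j/\gamma$ terms and $\|h_0-v\|_{L^\infty}\le R$. Let $\psi=1_{|h_0|\le2R}$. Then $\psi=1$ where $|v|\le R$, and $\psi=0$ where $|v|>3R$. Write
\[
\Phi'(v)=\psi|v|^2v+\rho .
\]
We have $|\rho|\le10R^2|v|1_{|v|>R}$, so \eqref{eq:vj} gives $\|\rho\|_{L^2}\le10RD^{3/2}$ and $\|\rho\|_{L^1}\le10D^3/R$.

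The function $\hat\rho$ is thus a convex combination of functions $\omega\mapsto(20D^3/R)\,\zeta\,\overline{\chi_\omega(t)}$. By Hoeffding's inequality, some average $\tilde\rho$ of at most
\[
1+CH(D^3/R)^2\theta^{-2}\le1+C4^jH^{-9}
\]
of these functions is uniformly within $\theta/8$ of $\hat\rho$. Each of them takes $O(H)$ bits. The set $F_j'=\{|\tilde\rho|\ge3\theta/8\}$ contains $\{|\hat\rho|\ge\theta/2\}$ and lies in $\{|\hat\rho|\ge\theta/4\}$. By Parseval, $|F_j'|\le H^C4^j$.

\emph{Step 4: the cubic term.} Take independent copies $h_1,h_2,h_3$ of $h$, and let $F_j''$ be the set of $\xi$ with $|\langle\psi h_1\bar h_2h_3,\chi_\xi\rangle|\ge\theta/16$. With probability at least $1-3J^{-2}$ the product is bounded by $(4R)^3$, and then $|F_j''|\le H^C4^j$.

Let $\xi\in X_j\setminus F_j'$. Denote by $Y_0,Y_1,Y_2,Y_3$ the Fourier coefficients at $\xi$ of
\[
\psi v\bar vv,\qquad\psi h_1\bar vv,\qquad\psi h_1\bar h_2v,\qquad\psi h_1\bar h_2h_3 .
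\]
By \eqref{eq:kkt}, $|Y_0|\ge\theta/2$. Conditionally on the preceding samples, $Y_k$ is a Poisson sum with mean $Y_{k-1}$. For $k=1,2,3$, its jumps are at most $\gamma$ times the largest Fourier coefficient of $\psi|v|^2$, $\psi h_1v$ and $\psi h_1\bar h_2$, respectively.

The first of these coefficients is at most $D$. Outside an event of probability $O(J^{-2})$, \eqref{eq:sample} bounds the coefficients of $\psi h_1v$ and $\psi h_1\bar v$ by $D+1$, and then those of $\psi h_1\bar h_2$ by $D+2$. All jumps are then at most $3D\gamma$, and the bound needed for $Y_k$ depends only on the preceding samples. Applying Lemma~\ref{lem:poisson}(ii) three times with $\delta=c_1/24$ gives
\[
\PP(\xi\in F_j'')\ge(\delta^2/50)^3-O(J^{-2})\ge c .
\]

\emph{Step 5: choosing the input.} Put $F_j=F_j'\cup F_j''$. At stage $j$ the input lists the terms of $h_0,h_1,h_2,h_3$ and $\tilde\rho$. By \eqref{eq:levels}, its expected cost is at most
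\[
CH\sum_{j\le j_*}4^{-j}\big(1+2^jW_j/D+4^jH^{-9}\big)\le CH .
\]
The variable $\sum_j\mu(X_j\cap F_j)$ is at most $\sum_j\mu(X_j)$ and has mean at least $c\sum_j\mu(X_j)$. So it is at least $\frac c2\sum_j\mu(X_j)$ with probability at least $c/2$. The size bounds fail with total probability $O(HJ^{-2})$. By Markov's inequality for the cost, some realization has all the required properties.
\end{proof}

We now run entropic descent, in the manner of \cite{bik}, inside the sets $F_j$. A step then has to name an element of $F_j$ only, which is much cheaper than naming an arbitrary frequency.

\begin{proposition}\label{prop:profile}
For every $G$ and $0<D\le J$ there is a decoder with the following property. For every $D$-concentrated $f$, some input of cost at most $CK(D)$ produces disjoint sets $E_0,\dots,E_{j_*}$ such that $w=\sum_j2^{-j}1_{E_j}$ satisfies
\[
w\le2|\hat f|,\qquad\sum_\omega w(\omega)^2\ge cD .
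\]
Here
\[
K(D)=\begin{cases}1+DH,&D\le1,\\ H+\min\{H,\ r\log\log(16D)\}\log D,&1<D\le H^2,\\ H\log(2D),&D>H^2.\end{cases}
\]
\end{proposition}
\begin{proof}
If $D\le1$, list the elements of $E_j=S_j$. The cost is $O(1+DH)$, since $\sum_j4^{-j}|S_j|\le D$.

Let $D>1$. Suppose that, at stage $j$, the decoder knows a set $F_j$ with $|F_j|\le Q4^j$, where $Q\ge1$ is fixed, and that $\sum_j\mu(S_j\cap F_j)\ge cD$. Put $\x=f/J\in\R^G$, so that $\x_L=\hat f$. The decoder keeps a measure $q$, initially $q_0$. At stage $j$ put $\eta_j=2^{-j}/8$. As long as some functional
\[
\phi(\va)=\re(\zeta\,\va_L(\omega)),\qquad\omega\in F_j,\quad\zeta\in\{\pm1,\pm\mathrm i\},
\]
satisfies $\phi(\x-\bq)\ge\eta_j$, replace $q$ by $q^{\eta_j\phi}$. By \eqref{eq:tilt} and Hoeffding's lemma, each update lowers $\KL(p_\x\|q)$ by at least $\eta_j^2/2$. By \eqref{eq:kl0}, the numbers $T_j$ of updates satisfy $\sum_j4^{-j}T_j\le C\log(2D)$.

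The updates commute, so the input only needs to give $T_j$ and the multiset of pairs $(\omega,\zeta)$. The number of multisets is at most
\[
\binom{4|F_j|+T_j}{T_j}\le e^{4|F_j|/Q}(1+Q)^{T_j}.
\]
This takes $O(4^j+T_j\log(2Q))$ bits, for a total cost of $O(H+\log(2D)\log(2Q))$.

At the end of stage $j$ we have $|\bq_L-\hat f|\le2^{-j}/4$ on $F_j$. The decoder outputs
\[
E_j=\{\omega\in F_j:|\bq_L(\omega)|\ge\tfrac342^{-j}\}\setminus(E_0\cup\dots\cup E_{j-1}).
\]
Then $w\le2|\hat f|$ everywhere, and $w\ge2^{-j}\ge|\hat f|/2$ on $S_j\cap F_j$.

It remains to supply the sets $F_j$. The choice $F_j=\wG$, $Q=J$ is always available and gives cost $O(H\log(2D))$. This settles $D>H^2$ and bounded $J$. In the remaining case, Lemmas~\ref{lem:top} and~\ref{lem:deep} together with \eqref{eq:levels} give sets with $\log(2Q)=O(\log^2H)$. The total cost is then $O(H+r\log D\log\log(16D))$. Use whichever of the two decoders has the better bound.
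\end{proof}

\subsection{Analysis of Gaussian measurements}

Once the frequencies are known, we must also approximate the measurements at those frequencies. The following variant of entropic descent does this at all levels together, with total cost of order $\log(eN/s)$. A Hilbert seminorm is the square root of a positive semidefinite quadratic form.

\begin{lemma}\label{lem:descent}
Let $0<\delta\le1$, and let $|\cdot|_0,\dots,|\cdot|_{j_*}$ be Hilbert seminorms on $\R^N$ with $|\ve_k|_j\le1$ for all $j,k$. There are probability measures $\nu_j$ on $\R^N$, with $\nu_j$ depending only on $\delta$ and $|\cdot|_0,\dots,|\cdot|_j$, such that for every $\|\x\|_1\le1$,
\[
\sum_j4^{-j}\log\frac1{\nu_j(B_j(\x))}\le C\delta^{-2}\log(e+2N\|\x\|_2^2),\qquad B_j(\x)=\{\va:|\va-\x|_j\le\delta2^{-j}\}.
\]
\end{lemma}
\begin{proof}
Put $\eta_j=\delta2^{-j}$ and $\alpha_j=\eta_j/80$. Define a reference process, starting from $q=q_0$. In stage $j$, toss a fair coin repeatedly. On tails, end the stage. On heads, draw a fresh centered Gaussian linear functional $\phi$ with $\E\phi(\va)^2=|\va|_j^2$, and replace $q$ by $q^{\alpha_j\phi}$. Let $\nu_j$ be the law of $\bq$ at the end of stage $j$.

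Fix $\x$, and suppose that $\bq\notin B_j(\x)$. Then $\phi(\x-\bq)\ge\eta_j$ with probability at least $0.15$. The variable $\log\E_{\va\sim q}e^{\alpha_j\phi(\va-\bq)}$ is nonnegative and has mean at most $2\alpha_j^2$, so it is at most $40\alpha_j^2$ with probability at least $0.95$. By \eqref{eq:tilt}, with probability at least $0.1$ the update lowers $\KL(p_\x\|q)$ by at least $\eta_j^2/160$.

Now define a guided process. It ends stage $j$ as soon as $\bq\in B_j(\x)$, and otherwise draws $\phi$ conditioned on such a decrease. By \eqref{eq:kl0}, its numbers $T_j$ of updates always satisfy
\[
\sum_j\eta_j^2T_j\le160\log(1+2N\|\x\|_2^2).
\]
Up to the end of stage $j$, its density with respect to the reference process is at most $20^{\sum_{i\le j}(T_i+1)}$. A change of measure and Jensen's inequality give
\[
\log\frac1{\nu_j(B_j(\x))}\le(\log20)\,\E\sum_{i\le j}(T_i+1),
\]
with the expectation taken for the guided process. Multiply by $4^{-j}$ and sum.
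\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $D=J/s$, $K=K(D/2)$ and $T=\{\x\in\R^N:\|\x\|_1\le1,\ \|\x\|_2^2=1/s\}$. By \eqref{eq:y}, we must show that $\sum_{i,\omega}|y_{i\omega}(\x)|^2\ge cn_1D$ on $T$. Since $n_1D=M/s$, condition \eqref{eq:upper} implies
\begin{equation}\label{eq:budget}
K+\log(eN/s)\le CC_0^{-1/2}n_1D,\qquad\log(en_2)+H\le C_0^{-1}n_1D_+ .
\end{equation}
For the first bound with $D>2H^2$, use $K=H\log D\le4\sqrt{HD}$. For the second with $s>J$, use that $k\log(en_2/k)$ is increasing on $[1,n_2]$.

\emph{Step 1: a weight for each signal.} Consider the decoder of Proposition~\ref{prop:profile} for $D/2$. Let $\mathcal W$ be the finite set of its inputs that meet the cost bound $CK$ and produce disjoint sets with $\sum w^2\le2D$. We refer to an input by its weight $w$. For such an input,
\begin{equation}\label{eq:nonempty}
\sum_{j:\,E_j\ne\emptyset}4^{-j}\le3\min\{1,D\}=3D/D_+ .
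\end{equation}

Fix $\x\in T$ and put $a(\omega)=\|\x_L(\omega)\|_2$, so that $\sum a^2=D$. For independent signs $\sigma_k$, let $f=J\sum_k\sigma_k\x_k$. Then $\|f\|_{L^1}\le1$, $\E|\hat f|^2=a^2$ and $\E|\hat f|^4\le3a^4$. By Paley--Zygmund, $\|f\|_{L^2}^2\ge D/2$ with probability at least $1/12$. By Markov's inequality, $\sum_{a>0}|\hat f|^4/a^2>40D$ with probability at most $3/40<1/12$. Choose signs for which the first event holds and the second fails, and scale $f$ down so that it is $(D/2)$-concentrated.

Proposition~\ref{prop:profile} gives $w=w_\x\in\mathcal W$, vanishing where $a$ does, with $\sum w^2\ge cD$ and $\sum_{a>0}w^4/a^2\le640D$. The frequencies with $w>\tau a$ contribute at most $640D/\tau^2$ to $\sum w^2$. Taking a large constant $\tau$ shows that $\sum\min\{w,a\}^2\ge cD$. Define
\[
\Xi_\A(w,\x)=\sum_{i,\omega}\min\{|y_{i\omega}(\x)|,w(\omega)\}^2 .
\]
Each $y_{i\omega}(\x)$ is a real or circular complex Gaussian variable of variance $a(\omega)^2$. Hence $\E\,\Xi_\A(w_\x,\x)\ge cn_1D$, while $\Xi_\A\le2n_1D$. There are therefore absolute constants $c_2,c_3>0$ such that
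\begin{equation}\label{eq:point}
\PP\big(\Xi_\A(w_\x,\x)\ge2c_2n_1D\big)\ge c_3\qquad\text{for every }\x\in T .
\end{equation}

\emph{Step 2: symmetrization.} Let $\A'$ be an independent copy of $\A$, with corresponding quantities $g'$ and $y'$. Let $\delta$ be a small constant and $u=\delta^2n_1D_+$. We claim that
\begin{equation}\label{eq:sym}
\PP\Big(\sup_{w\in\mathcal W,\ \x\in T}\big(\Xi_{\A'}(w,\x)-\Xi_\A(w,\x)\big)>c_2n_1D\Big)\le2e^{-u}.
\end{equation}
Take random signs $\sigma_{i\omega}=\sigma_{i,-\omega}$ that are otherwise independent. Exchanging the rows $(i,\pm\omega)$ of $g$ and $g'$ preserves their joint law. So we may replace the difference in \eqref{eq:sym} by $\sum_j4^{-j}Z_j(\x)$, where
\[
Z_j(\x)=\sum_{i}\sum_{\omega\in E_j}\sigma_{i\omega}\Big(\min\{2^j|y'_{i\omega}(\x)|,1\}^2-\min\{2^j|y_{i\omega}(\x)|,1\}^2\Big).
\]

For an input up to stage $j$, put $d_j=n_1|E_j|+b_j+\log(en_2)+u$. By the $\chi^2$ tail bound, \eqref{eq:kraft} and a union bound, with probability at least $1-e^{-u}$,
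\[
\sum_i\sum_{\omega\in E_j}\big(|g_{ik}(\omega)|^2+|g'_{ik}(\omega)|^2\big)\le C_2d_j
\]
for all stages, all inputs and all $k\in[n_2]$, where $C_2$ is absolute. Fix $\A,\A'$ with this property. The Hilbert seminorms
\[
|\va|_j^2=\frac1{C_2d_j}\sum_i\sum_{\omega\in E_j}\big(|y_{i\omega}(\va)|^2+|y'_{i\omega}(\va)|^2\big)
\]
are at most one on basis vectors. Lemma~\ref{lem:descent} supplies measures $\nu_j$. They depend only on the input up to stage $j$, and not on the signs.

\emph{Step 3: one union bound for each level.} Each sign occurs in at most two terms of $Z_j$, and each term has magnitude at most one. Hence $\E_\sigma e^{\delta Z_j(\va)}\le e^{\delta^2n_1|E_j|}$. By \eqref{eq:kraft} and Markov's inequality, with probability at least $1-e^{-u}$,
\[
\int e^{\delta Z_j(\va)}\,d\nu_j(\va)\le\exp\big(\delta^2n_1|E_j|+2b_j+u\big)
\]
for all stages and inputs. For $\va\in B_j(\x)$, Cauchy--Schwarz gives
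\[
|Z_j(\x)-Z_j(\va)|\le2^{j+1}\sqrt{2n_1|E_j|}\sqrt{C_2d_j}\,|\x-\va|_j\le C\delta d_j .
\]
Restricting the integral to $B_j(\x)$, we obtain
\[
Z_j(\x)\le C\delta d_j+\delta^{-1}\Big(2b_j+u+\log\frac1{\nu_j(B_j(\x))}\Big).
\]
Multiply by $4^{-j}$ and sum over the nonempty levels. By \eqref{eq:budget} and \eqref{eq:nonempty}, on these levels $\sum4^{-j}d_j\le Cn_1D$ and $\sum4^{-j}u\le3\delta^2n_1D$. Lemma~\ref{lem:descent} then gives
\[
\sum_j4^{-j}Z_j(\x)\le C\delta n_1D+C\delta^{-3}\big(K+\log(eN/s)\big)
\]
for all $w\in\mathcal W$ and $\x\in T$. Choose $\delta$ small and then $C_0$ large. By \eqref{eq:budget}, this proves \eqref{eq:sym}.

\emph{Step 4: conclusion.} Suppose that, for a given $\A$, some $\x\in T$ has $\sum|y_{i\omega}(\x)|^2<c_2n_1D$. Then $\Xi_\A(w_\x,\x)<c_2n_1D$. By \eqref{eq:point}, the event in \eqref{eq:sym} has conditional probability at least $c_3$ given this $\A$. Such tensors $\A$ thus have probability at most $2e^{-u}/c_3$. By the second bound in \eqref{eq:budget}, this is at most $1/N$ for large $C_0$.
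\end{proof}

\subsection{Necessity}

To prove Theorem~\ref{thm:lower} we place the spectrum of a concentrated function on frequencies where $\A$ is small. The subspace count is analogous to those in \cite{green,bllmr}.

\begin{lemma}\label{lem:kernel}
Let $\Gamma$ be a finite abelian group and $1<d\le|\Gamma|$. There is a function $f\ge0$ on $\Gamma$ with $\|f\|_{L^1}=1$, $\|f\|_{L^2}^2\ge d$ and at most $6d$ nonzero Fourier coefficients. If $\Gamma=\FF_2^k$, then $f$ is a multiple of the indicator of a subgroup of index between $d$ and $6d$.
\end{lemma}
\begin{proof}
Write $\Gamma=\prod_i\ZZ_{q_i}$, and choose $i$ with $Q:=q_1\cdots q_{i-1}<d\le Qq_i$. Put $n=\lceil2d/Q\rceil\ge3$. Take the normalized point mass on the first $i-1$ factors and the constant function on the factors after the $i$th. On the $i$th factor take the normalized point mass if $q_i<2n$. Otherwise take the Fej\'er kernel with coefficients $(1-|a|/n)_+$, whose squared $L^2$ norm is at least $2n/3$. The product has at most $2nQ\le6d$ nonzero coefficients.
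\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $c'=3c_\delta$, which we take small depending on $\delta$. Since $M/\min\{s,J\}=n_1D_+$, one of three cases holds.

\emph{Case 1: $M\le c's\log(eN/s)$.} Here $M<N$. By the Garnaev--Gluskin bound \cite[Chapter 10]{fr}, every $M\times N$ matrix has a nonzero null vector with $\|\x\|_1^2/\|\x\|_2^2\le C\max\{1,M/\log(eN/M)\}$. The right side is at most $C\max\{1,2c's\}\le s$.

For the other cases, call $\omega$ weak if $|g_{i1}(\omega)|\le\delta$ for all $i$. This has probability at least $(\delta^2/2)^{n_1}$, independently for different pairs $\{\pm\omega\}$. It suffices to find a nonzero complex function $f$ on $G$ that has only weak frequencies and satisfies $\|f\|_{L^2}^2\ge2D_+\|f\|_{L^1}^2$. Indeed, let the first tube of $\x$ be whichever of the real and imaginary parts of $f$ has the larger $L^2$ norm, and let the other tubes vanish. Then $\|\x\|_1^2\le s\|\x\|_2^2$, and $\|A\x\|_2\le\delta\|\x\|_2$ by \eqref{eq:y}.

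\emph{Case 2: $n_1D_+\le c'H$.} Then $J$ is large. Apply Lemma~\ref{lem:kernel} to $G$ with $d=2D_+$, and let $P$ be the Fourier support, so $|P|\le12D_+\le H$. A greedy choice gives at least $J/(2H^2)$ translates of $P$ whose symmetrizations are disjoint. Each is entirely weak with probability at least $(\delta^2/2)^{12c'H}\ge J^{-1/4}$. Thus one of them is weak, except with probability $\exp(-J^{3/4}/(2H^2))$. Multiply the function from the lemma by the corresponding character.

\emph{Case 3: $c'H<n_1D_+\le c'r\log\Delta$.} Then $D_+>1$, $r\ge D_+/(c'\log D_+)$ and $r\ge H/(2\log H)$. Fix $\FF_p^r\subset\wG$, and let $k$ be minimal with $p^k\ge2D_+$. For small $c'$ we have $k+1\le r/4$. Apply Lemma~\ref{lem:kernel} to $\FF_p^k$ with $d=2D_+$, and let $P\subset\FF_p^{k+1}$ be its Fourier support with a last coordinate $1$ appended. Any injective linear map $\iota:\FF_p^{k+1}\to\FF_p^r$ transfers the modulated function to $G$, with the same distribution of absolute values and with Fourier support $\iota(P)$.

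Let $X$ be the number of maps $\iota$ for which $\iota(P)$ is weak. All maps have the same probability of being counted. The images of two independent uniform maps meet in dimension at least $i$ with probability at most $p^{i(2k+2-r)}\le p^{-ir/2}$. If they meet in dimension zero, the two events are independent, since $0\notin P$. If they meet in dimension $i\ge1$, the events share at most $\min\{p^i,12D_+\}$ pairs of frequencies. For small $c'$,
\[
n_1\log(2/\delta^2)\min\{p^i,12D_+\}\le\log(2/\delta^2)\,\frac{12n_1D_+}{\log(12D_+)}\,\log p^i\le\frac r4\log p^i .
\]
Hence $\E X^2/(\E X)^2\le1+\sum_{i\ge1}p^{-ir/4}$, and $\PP(X>0)\ge1-2^{1-r/4}$. This is at least $1/2$ for small $c'$, and it tends to one with $J$.
\end{proof}

\section{Extensions}\label{sec:ext}

We give two consequences for tensors with one horizontal slice, first at order three and then at the highest possible order.

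\subsection{Decimated random convolutions}

\begin{corollary}\label{cor:conv}
Let $M\ge2$ divide $N$, let $\mathbf g\in\R^{\ZZ_N}$ have independent $\mathcal N(0,1/M)$ entries, and let $A\x$ consist of $M$ equally spaced entries of the circular convolution $\mathbf g*\x$. If $M\ge Cs\log N$, then with probability at least $1-1/N$ the conclusions of Theorem~\ref{thm:lsp} hold for $A$.
\end{corollary}
\begin{proof}
Put $n_2=N/M$. After a shift of $\mathbf g$, the measurements are
\[
(\mathbf g*\x)(n_2t)=\sum_{k=0}^{n_2-1}\sum_{t'\in\ZZ_M}\mathbf g(n_2(t-t')-k)\,\x(n_2t'+k),\qquad t\in\ZZ_M .
\]
This is a Gaussian t-product with $n_1=1$ and $G=\ZZ_M$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:conv} cannot be obtained from the RIP of $A$. Fix a constant $B$, and take $n_1=1$, $G=\ZZ_J$, $n_2=J^2$ and $s=\lceil J/(B\log N)\rceil$, with $J\to\infty$. With probability tending to one there are $k=\lfloor\log_8(J/s)\rfloor$ frequencies with $|g_{11}(\omega)|^2\ge\frac12\log J$. By the pigeonhole principle, there are $s$ points of $G$ on which each of these $k$ characters stays in an arc of length $\pi/4$. Let $\x$ be their indicator, placed in the first tube. Then \eqref{eq:y} gives
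\[
\frac{\|A\x\|_2^2}{\|\x\|_2^2}\ge c\,\frac{ks\log J}J\ge\frac cB\log\log J\longrightarrow\infty .
\]
\end{remark}

\subsection{Tensors of very high order}

Theorem~\ref{thm:lower} concerns stability. With many tubes, exact recovery from noiseless data fails as well.

\begin{theorem}
Fix $B\ge1$. Let $n_3=\dots=n_m=2$, $n_1=1$, $n_2=J^2$ and $s=\lfloor J/(B\log N)\rfloor$, so that $M\ge Bs\log N$. Let $\A$ be Gaussian. With probability tending to one as $m\to\infty$, there are an $s$-sparse $\x$ and a vector $\z$ with $A\z=A\x$ and $\|\z\|_1<\|\x\|_1$. Consequently, for all $\lambda,\varepsilon>0$, the log-sum model fails to recover $\tau\x$ for every sufficiently small $\tau>0$.
\end{theorem}
\begin{proof}
Here $r=\log_2J$ and, for large $J$, $\Delta=D_+\sim3B\log J$. So $D_+/(r\log\Delta)\to0$, and the argument of Case~3 applies for every fixed $\delta$. All characters are real. By the last statement of Lemma~\ref{lem:kernel}, we obtain $\x$ with $\|A\x\|_2\le\delta\|\x\|_2$ and with between $s/12$ and $s/2$ nonzero entries, all of equal magnitude.

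Choosing one column of $A$ from each tube gives a $J\times J^2$ matrix with independent $\mathcal N(0,1/J)$ entries. By the $\ell_1$-quotient property \cite{woj}, \cite[Chapter 11]{fr}, with probability tending to one every $\mathbf b\in\R^J$ equals $A\z$ for some $\z$ with $\|\z\|_1\le C\sqrt{J/\log J}\,\|\mathbf b\|_2$. For $\mathbf b=A\x$ this gives
\[
\|\z\|_1\le C\delta\sqrt{Bs}\,\|\x\|_2\le C\delta\sqrt{12B}\,\|\x\|_1 .
\]
Take $\delta$ small depending on $B$. The last claim follows from $\Psi(\tau\x)=\tau(\lambda/\varepsilon)\|\x\|_1+O(\tau^2)$ and the same expansion for $\z$.
\end{proof}

For large $B$, a third-order Gaussian tensor with the same $M$, $N$ and $s$ does give recovery, by Theorem~\ref{thm:lsp}. The failure is therefore caused by the shape alone.

\section{Conclusion}\label{sec:con}

For Gaussian measurements under the Fourier t-product at bounded order, the log-sum regularized Kaczmarz algorithm recovers all sparse tensors with a known bound on their entries from $O(s\log N)$ measurements per lateral slice. This holds even in regimes where the RIP fails. At very high order, common prime factors of the mode sizes can raise the number of measurements. Three questions remain open here: the triple logarithmic gap for intermediate values of $r$, measurement tensors with non-Gaussian entries, and convolutions sampled on an arbitrary fixed set. In the last two, the independence between frequencies that our proof uses is lost.

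\begin{thebibliography}{99}

\bibitem{kaczmarz} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Pol. Sci. Lett. A}, 355--357, 1937.

\bibitem{ma} A. Ma and D. Molitor. Randomized Kaczmarz for tensor linear systems. \emph{BIT Numer. Math.}, 62:171--194, 2022.

\bibitem{kilmer} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{chen} X. Chen and J. Qin. Regularized Kaczmarz algorithms for tensor recovery. \emph{SIAM J. Imaging Sci.}, 14:1439--1471, 2021.

\bibitem{hq} K. Henneberger and J. Qin. Log-sum regularized Kaczmarz algorithms for high-order tensor recovery. arXiv:2311.00783, 2023.

\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{tropp} J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron and R. G. Baraniuk. Random filters for compressive sampling and reconstruction. In \emph{Proc. ICASSP}, 2006.

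\bibitem{kmr} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{eyrw} A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin. The restricted isometry property for random block diagonal matrices. \emph{Appl. Comput. Harmon. Anal.}, 38:1--31, 2015.

\bibitem{mrw} S. Mendelson, H. Rauhut and R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. \emph{Ann. Appl. Probab.}, 28:3491--3527, 2018.

\bibitem{bik} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{hr} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc. SODA}, 2016.

\bibitem{bllmr} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In \emph{Proc. FOCS}, 2019.

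\bibitem{chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113:399--419, 2002.

\bibitem{shkredov} I. D. Shkredov. On sets of large trigonometric sums. \emph{Izv. Math.}, 72:149--168, 2008.

\bibitem{barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.

\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{laiyin} M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. \emph{SIAM J. Imaging Sci.}, 6:1059--1091, 2013.

\bibitem{dsw} Z. Dvir, S. Saraf and A. Wigderson. Breaking the quadratic barrier for 3-LCC's over the reals. In \emph{Proc. STOC}, 2014.

\bibitem{green} B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. \emph{Combinatorica}, 25:307--326, 2005.

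\bibitem{woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10:1--13, 2010.

\end{thebibliography}
\end{document}
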